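\documentclass{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}
\newtcolorbox{mybox}{arc=2mm,boxrule=0.6pt}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\s}{\mathbf s}
\newcommand{\m}{\mathbf m}
\newcommand{\f}{\mathbf f}
\newcommand{\e}{\mathbf e}
\newcommand{\uu}{\mathbf u}
\newcommand{\V}{\mathbf V}
\newcommand{\F}{\mathbf F}
\newcommand{\G}{\mathbf G}
\newcommand{\Err}{\mathbf R}
\newcommand{\bdelta}{\bm\delta}
\newcommand{\bxi}{\bm\xi}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Leb}{Leb}
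\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{\textbf{A Distribution-Free View of Drift--Score Alignment}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drifting models move generated samples along a Laplace-kernel mean-shift field. Lai et al.\ split this field into a pre-conditioned score and a covariance residual. For nearly orthogonal samples in $\R^D$, they show that it differs from a rescaled score-mismatch by $\mathcal O(1/D)$ in mean square. Padding the data with zeros changes $D$ but none of these fields, so we ask which dimension governs alignment for arbitrary data. The answer is the pre-conditioner $\alpha$ itself, which is the local scaling dimension of the kernel mass. After a random jitter of the temperature, we prove alignment at rate $1/\alpha$ for arbitrary distributions, including finite batches, in every ambient dimension. The bounds depend on the local log-ratio of data mass to model mass, and this dependence cannot be dropped. Our main estimate is a relative one, and it stays informative until the signal is exponentially small in $\alpha$. Its rate is optimal jointly in $\alpha$, the signal size, the tolerance and the jitter width. For the score-orthogonal residual we also find the sharp constant, approached by logarithmic spirals. Jitter of relative width much larger than $1/\alpha$ is necessary: without it, drift and score-mismatch can point in opposite directions, for every $D\ge3$, under all four high-dimensional assumptions of Lai et al.
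\end{abstract}

\section{Introduction}

A drifting model~\cite{deng} trains a one-step generator by pulling each sample toward nearby data and pushing it away from nearby generated samples. With a Gaussian kernel, this transport field is a difference of smoothed scores~\cite{weber,lai}. With the Laplace kernel used in practice it is not, and in general it is not even a gradient~\cite{franz}.

Lai et al.~\cite{lai} describe the gap through two objects, a scalar \emph{pre-conditioner} $\alpha$ and a \emph{covariance residual} $\bdelta$. They prove that the drift is within $\mathcal O(1/D)$ of a rescaled score-mismatch in mean square, provided that samples lie near a common sphere and have inner products of order $D^{-1/2}$. These hypotheses exclude data with a few pronounced clusters, as well as data on a fixed low-dimensional manifold. Some such restriction is unavoidable in a theorem about $D$, because an isometric embedding increases $D$ and leaves both fields unchanged. This raises a question:
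\begin{quote}
\emph{For arbitrary data, which dimension controls the alignment of Laplace drifting with the score, and at what rate?}
\end{quote}

We answer it by differentiating in the temperature. The pre-conditioner is the exponent with which kernel mass grows with temperature, so it is a local dimension. The residual is the temperature derivative of the rescaled score. Misalignment therefore requires the score to change quickly with temperature, and we determine how often it can do so. An elementary variance identity gives an additive bound. A relative bound, which is what a statement about angles needs when the fields are small, comes from continuing the temperature into the complex plane.

Let $w$ be the relative width of a random temperature jitter, and let $\eps$ be the size of the signal. The main messages are as follows.
\begin{mybox}
\begin{itemize}
\item \textbf{The relevant dimension is $\alpha$.} For every distribution and every query, at most temperatures,
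\[
1-\cos\angle(\text{mean shift},\ \text{score})\ \lesssim\ \frac{\log(e/\eps)}{w\,\alpha}.
\]
The same holds for the drift and the score-mismatch, with one explicit extra factor (Corollary~\ref{cor:cos}).
\item \textbf{The rate is optimal} (Theorem~\ref{thm:lower}). For the score-orthogonal residual, so is our constant (Theorem~\ref{thm:perp}).
\item \textbf{Large $D$ cannot replace the jitter.} The cosine can be $-1$ in every dimension $D\ge3$ under the assumptions of~\cite{lai} (Theorem~\ref{thm:anti}).
\end{itemize}
\end{mybox}
Section~\ref{sec:related} compares these results with earlier work. The proofs are in the appendices.

\section{Preliminaries}

\subsection{Mean-Shift, Score, Pre-Conditioner and Residual}

\paragraph{One Distribution.}
Fix a query $\x\in\R^D$. For $\y\in\R^D$, put $r=\|\y-\x\|$ and $\uu=(\y-\x)/r$, with $\uu=\mathbf 0$ if $r=0$. For a Borel probability measure $\mu$ and a temperature $\tau>0$, the kernel mass is $Z_\mu=\int e^{-r/\tau}\dd\mu$. Let $\langle\cdot\rangle_\mu$, $\Var_\mu$ and $\Cov_\mu$ refer to the local law $e^{-r/\tau}\mu/Z_\mu$. Define
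\[
\V_\mu=\langle r\uu\rangle_\mu,\qquad
\s_\mu=\frac{\langle\uu\rangle_\mu}{\tau},\qquad
\alpha_\mu=\frac{\langle r\rangle_\mu}{\tau},\qquad
\bdelta_\mu=\Cov_\mu(r,\uu).
\]
Here $\V_\mu$ is the mean shift. The score $\s_\mu$ equals $\nabla_\x\log Z_\mu$ unless $\x$ is an atom of $\mu$, and $\|\tau\s_\mu\|\le1$. For the Laplace kernel, the decomposition of~\cite[Theorem~2]{lai} reads
\[
\V_\mu=\tau^2\alpha_\mu\s_\mu+\bdelta_\mu .
\]

\paragraph{Data and Model.}
For a data law $p$ and a model law $q$, the drift is $\Delta=\V_p-\V_q$ and the score-mismatch is $\Delta\s=\s_p-\s_q$. Put
\[
\bar\alpha=\tfrac12(\alpha_p+\alpha_q),\qquad
\bar\s=\tfrac12(\s_p+\s_q),\qquad
\ell=\log(Z_p/Z_q).
\]
Bars denote averages over the two laws, at a single query. The \emph{alignment error} is
\begin{equation}\label{eq:err}
\Err:=\Delta-\tau^2\bar\alpha\,\Delta\s
=\tau^2(\alpha_p-\alpha_q)\,\bar\s+(\bdelta_p-\bdelta_q).
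\end{equation}
One-sample statements are a special case. If $q$ is the average of $p$ and its reflection through $\x$, then $\ell=0$, $\Delta=\V_p$, $\Delta\s=\s_p$ and $\Err=\bdelta_p$.

\subsection{Jittered Temperature}
Fix a nominal temperature $\tau_0>0$ and a width $w\in(0,1]$. Set $b=1/\tau_0$. We write $\mathbb P_\tau$ and $\E_\tau$ for probability and expectation when
\[
\beta:=1/\tau\quad\text{is uniform on the window}\quad I=[b,(1+w)b].
\]
A subscript $0$ denotes evaluation at $\tau_0$. The laws $p,q$ and the query $\x$ are arbitrary but do not depend on $\tau$. This describes a training step in which the temperature is redrawn independently of the current generator and batch. Every bound can then be averaged over $\x\sim q$ and over batches.

\section{Aligning Drift and Score for Arbitrary Distributions}

\subsection{Temperature Derivatives: The Pre-Conditioner is a Dimension}

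\begin{proposition}[Pre-Conditioner and Residual as Derivatives]\label{prop:id}
For every $\mu$ and $\x$,
\[
\alpha_\mu=\frac{\partial\log Z_\mu}{\partial\log\tau},\qquad
\bdelta_\mu=\tau^2\frac{\partial(\tau\s_\mu)}{\partial\tau},\qquad
\int_0^\infty\|\bdelta_\mu\|^2\frac{\mathrm d\tau}{\tau^2}\le\int r\dd\mu-\dist(\x,\supp\mu).
\]
Moreover, $\alpha_\mu\ge\dist(\x,\supp\mu)/\tau$. If $\mu\{r\le\rho\}\sim c\rho^d$ as $\rho\to0$, with $c,d>0$, then $\alpha_\mu\to d$ as $\tau\to0$.
\end{proposition}

Thus $\alpha_\mu$ is the dimension of $\mu$ seen from $\x$ at scale $\tau$. On a smooth $d$-dimensional manifold it tends to $d$. For a finite batch with the query masked out, it is at least the nearest-neighbor distance divided by $\tau$. For example, it is at least $25$ when $\tau=0.02$, the lowest temperature in the CIFAR-10 runs of~\cite{lai}, and all normalized distances exceed $1/2$.

\subsection{Mean-Square Alignment: The Pre-Conditioner Replaces the Ambient Dimension}

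We first measure the error in units of the mean neighbor distance $\tau_0\bar\alpha_0$.

\begin{theorem}[Distribution-Free Field Alignment]\label{thm:ms}
For all $D,p,q,\x$ with $\bar\alpha_0>0$, and all $\Lambda\ge0$,
\begin{mybox}
\[
\E_\tau\left[\frac{\|\Delta-\tau^2\bar\alpha\,\Delta\s\|^2}{(\tau_0\bar\alpha_0)^2}\,\mathbf 1\{|\ell|\le\Lambda\}\right]
\le\frac{6(1+2\Lambda)}{w\,\bar\alpha_0}.
\]
\end{mybox}
\end{theorem}

For fixed $w$, the bound tends to zero even if the two kernel masses differ by a factor $e^{o(\bar\alpha_0)}$. Some restriction on $\ell$ is needed. If $p$ and $q$ are point masses at $\x+2\e$ and $\x+\e$, for a unit vector $\e$, then $\Delta\s=\mathbf 0$ and $\Delta=\e$ at every temperature. In that example $|\ell|=\frac23\bar\alpha$.

\subsection{Relative Alignment: The Error Shrinks with the Signal}

An additive bound says nothing about direction once the fields are smaller than the error, and training is meant to make them small. Our main result is a bound that is proportional to the mismatch between $p$ and $q$, down to a floor $\eps$ that costs only a logarithm.

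\begin{theorem}[Relative Alignment at Most Temperatures]\label{thm:rel}
There is a universal constant $C$ with the following property. For all $D,p,q,\x$, all $A>0$ and all $t,\eps\in(0,1]$, there is a set $\mathcal B$ of temperatures with
\[
\mathbb P_\tau(\mathcal B)\le\frac Ct\sqrt{\frac{\log(e/\eps)}{wA}}
\]
such that, at every other temperature in the window at which $\bar\alpha\ge A$,
\begin{equation}\label{eq:parts}
\|\bdelta_p-\bdelta_q\|\le t\,\tau\bar\alpha\Big(\|\tau\Delta\s\|+\frac\eps2\Big),
\qquad
|\alpha_p-\alpha_q|\le t\,\bar\alpha\Big(|\ell|+\frac\eps2\Big).
\end{equation}
Consequently, at these temperatures,
\begin{mybox}
\begin{equation}\label{eq:rel}
\Big\|\frac{\Delta}{\tau\bar\alpha}-\tau\Delta\s\Big\|
\le t\Big(\|\tau\Delta\s\|+|\ell|\,\|\tau\bar\s\|+\eps\Big).
\end{equation}
\end{mybox}
\end{theorem}

The two inequalities in~\eqref{eq:parts} are pointwise forms of the two effects measured on trained models in~\cite{lai}: a small residual gap and matching pre-conditioners. They require no shell structure, smoothness or moment bound.

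\begin{corollary}[Cosine Similarity]\label{cor:cos}
Let $A>0$ and $\eps,\eta\in(0,1]$. Outside an event of probability at most $\eta$, the conditions $\bar\alpha\ge A$ and $\|\tau\Delta\s\|\ge\eps$ imply
\begin{mybox}
\[
1-\cos\angle(\Delta,\Delta\s)\le
\frac{2C^2}{\eta^2}\left(2+\frac{|\ell|\,\|\bar\s\|}{\|\Delta\s\|}\right)^2\frac{\log(e/\eps)}{wA}.
\]
\end{mybox}
Here the cosine is taken to be $0$ if $\Delta=\mathbf 0$. For $\angle(\V_\mu,\s_\mu)$, the same statement holds with $\ell=0$.
\end{corollary}

In particular, fix $w$ and let $A\to\infty$. At most temperatures with $\alpha_\mu\ge A$, the mean shift of \emph{any} distribution becomes parallel to its score, unless $\|\tau\s_\mu\|$ is exponentially small in $A$.

For two distributions, recall that $\Delta\s=\nabla_\x\ell$. The extra factor therefore compares the length scale $|\ell|/\|\nabla\ell\|$ of the mismatch with the length scale $1/\|\bar\s\|$ of the kernel masses. The point-mass example shows that it cannot be dropped.

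\subsection{The Score-Orthogonal Residual: A Sharp Constant}

Our proof gives a value of $C$ in the tens of thousands, so Theorem~\ref{thm:rel} is a statement about rates. We can be precise about $\bdelta_\perp$, the component of $\bdelta_\mu$ orthogonal to $\s_\mu$, which~\cite{lai} singles out as the source of angular error. Put $a=\pi\tau_0/w$, and let $\E^{\sin}$ denote expectation under the tapered density $\frac a2\sin(a(\beta-b))$ on $I$.

\begin{theorem}[Sharp Bound on the Score-Orthogonal Residual]\label{thm:perp}
Let $\mu$ and $\x$ be arbitrary, with $\s_\mu$ not identically zero in $\tau$. Put $\bar L=\E^{\sin}\log(\sqrt2/\|\tau\s_\mu\|)$, which is finite. Then
\begin{mybox}
\begin{equation}\label{eq:perp}
\E^{\sin}\frac{\|\bdelta_\perp\|}{\|\tau\s_\mu\|}
\le\sqrt{2\bar L\;\E^{\sin}\Var_\mu(r)+a^2\bar L^2}.
\end{equation}
\end{mybox}
The right side is at most $\tau_0\alpha_{\mu,0}\sqrt{\kappa+\kappa^2}$, where $\kappa=\pi\bar L/(w\alpha_{\mu,0})$. Inequality~\eqref{eq:perp} also holds with $(\bdelta_\mu,\s_\mu,\Var_\mu)$ replaced throughout by $\big(\frac12(\bdelta_p-\bdelta_q),\,\frac12\Delta\s,\,\Var_p+\Var_q\big)$.
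\end{theorem}

For example, if $w=1$, $\alpha_{\mu,0}=50$ and $\|\tau\s_\mu\|\ge1/2$ on the window, then $\sqrt{\kappa+\kappa^2}<0.27$.

\section{Examinations with Exact Examples}

\subsection{Logarithmic Spirals Attain the Rates}

In $\R^2=\mathbb C$, place mass $r^{N-1}\dd r$ on the spiral $\y=r^{1+i\omega}$ and query the origin. Then $\alpha=N$ and $\V=\tau^2(N+i\omega)\s$. The angle between mean shift and score is therefore $\arctan(\omega/N)$ at \emph{every} temperature, while $\|\tau\s\|\ge e^{-\omega^2/(2(N-1))}$. Truncated variants of this example show that each of our three bounds is optimal.

\begin{theorem}[Optimality]\label{thm:lower}
Let $\tau_0>0$, $w\in(0,1]$ and $A\ge1/w$. In (i) and (ii), the laws $p,q$ have compact support and satisfy $\ell=0$ and $A<\bar\alpha<4A$ throughout the window, at $\x=\mathbf 0$.
\begin{enumerate}
\item[(i)] For all $t\in(0,1]$ and $0<\eps\le1/(50wA)$, there are $p,q$ on $\R$ for which~\eqref{eq:rel} fails with probability at least
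\[
\frac1{10}\min\Big\{1,\ \frac1t\sqrt{\frac{\log(e/\eps)}{wA}}\Big\}.
\]
\item[(ii)] There are $p,q$ on $\R^2$ for which the left side in Theorem~\ref{thm:ms}, with $\Lambda=0$, is at least $1/(17w\bar\alpha_0)$.
\item[(iii)] No number smaller than $2$ can replace the coefficient $2$ in~\eqref{eq:perp} for all windows and all laws on $\R^2$.
\end{enumerate}
\end{theorem}

\subsection{Large Ambient Dimension Cannot Replace the Jitter}

Assumptions 1--4 of~\cite{lai} ask that independent samples $\y,\y'$, each drawn from $p$ or $q$, satisfy
\begin{equation}\label{eq:lai}
\|\y\|\le B,\qquad
\E(\|\y\|^2-R_0^2)^{2j}=\mathcal O(D^{-j}),\qquad
\E(\y^\top\y')^{2j}=\mathcal O(D^{-j})\qquad(j=1,2).
\end{equation}

\begin{theorem}[Opposite Directions in Every Dimension]\label{thm:anti}
For every $D\ge3$ and $\tau_0>0$, there are $p,q$ on $\R^D$ that satisfy~\eqref{eq:lai} with $B=R_0=1$ and implied constants at most $4$, and that have the following property. If $w\le\tau_0/2$, then on a set of queries of $q$-mass $1-D^{-2}$, and throughout the window,
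\begin{mybox}
\[
\ell=0,\qquad\alpha_p=\alpha_q,\qquad\cos\angle(\Delta,\Delta\s)=-1.
\]
\end{mybox}
If also $300/\tau_0\le D\le e^{1/(24\tau_0)}$, then at these queries and temperatures $\|\Delta\|\ge\frac1{260}$, $\|\tau\Delta\s\|\ge\frac1{260}$ and $\frac1{5\tau}\le\bar\alpha\le\frac2\tau$.
\end{theorem}

The critical jitter width is thus of order $1/\bar\alpha$: the bounds of Section~3 apply as soon as $w\bar\alpha\to\infty$, and alignment can fail completely with $w\bar\alpha\ge1/10$. The two laws in Theorem~\ref{thm:anti} differ only on a set of mass $D^{-2}$. The moment conditions~\eqref{eq:lai} do not see such a set, but a low-temperature kernel can be dominated by it.

\section{Relationship to Existing Results}\label{sec:related}

\paragraph{High-Dimensional Alignment.}
Under~\eqref{eq:lai}, Theorem~3 of~\cite{lai} bounds the mean-square distance between $\Delta$ and a constant multiple of $\Delta\s$ by $K/D$. Its proof gives $K$ proportional to $e^{2B/\tau}$. Theorem~\ref{thm:anti}, with $D=\lfloor e^{1/(24\tau_0)}\rfloor$, shows that $K$ must indeed be exponential in $1/\tau$. With jitter and the local scale $\tau^2\bar\alpha$, Theorem~\ref{thm:ms} instead gives
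\[
\E_\tau\big[\|\Err\|^2\mathbf 1\{|\ell|\le\Lambda\}\big]\le12(1+2\Lambda)B\tau_0/w
\]
from the norm bound alone. The additive bound of~\cite{lai} remains the smaller one when $D$ is exponentially large in $1/\tau$.

That additive bound does not control direction, however. Under~\eqref{eq:lai}, the local law of $\mu\in\{p,q\}$ has density at most $e^{2B/\tau}$ with respect to $\mu$ whenever $\|\x\|\le B$. Hence
\[
\|\x+\V_\mu\|^2\le e^{4B/\tau}\,\E_{\y,\y'\sim\mu}|\y^\top\y'|=\mathcal O(D^{-1/2})
\]
for $\tau$ bounded below. So $\Delta\to\mathbf 0$, and then $\Delta\s\to\mathbf 0$ in $L^2(q)$ as well. The cosine statement~\cite[Corollary~3.1]{lai} assumes that one of these fields does not vanish, which cannot happen in this regime. Corollary~\ref{cor:cos} allows the fields to vanish at any rate slower than exponential in $wA$.

\paragraph{Smooth Densities and Companion Kernels.}
The low-temperature analysis in~\cite{lai} rests on Taylor expansion of smooth positive densities in fixed dimension. It is complementary to ours and does not cover finite batches. In another direction, Laplace mean shift is exactly a position-dependent multiple of the score of a \emph{different} kernel, called the shadow, sharp or companion kernel~\cite{cheng,franz,lee}. Balasubramanian~\cite{bala} uses this to write the drift as a pre-conditioned companion-score mismatch plus a term proportional to $\alpha_p-\alpha_q$. He obtains convergence rates assuming that this term is controlled. The second inequality in~\eqref{eq:parts} controls the same gap for arbitrary laws at most temperatures. It does not verify his assumption, which concerns a whole trajectory at one temperature.

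\paragraph{Origins of the Methods.}
Estimating dimension from the log--log slope of a kernel sum is standard~\cite{coifman}. Bounding a variance at most temperatures by integrating it is familiar from spin glasses~\cite{gg} and from Rosenbloom's approach~\cite{rosenbloom} to Wiman--Valiron theory~\cite{hayman}. Wiman--Valiron theory compares the derivative of an entire function with the function itself, near points of large modulus and outside an exceptional set of radii. Theorem~\ref{thm:rel} is in the same spirit. Its scalar ingredient is a classical logarithmic-derivative estimate~\cite{mf,loomis}. Theorem~\ref{thm:perp} combines the Crofton formula~\cite{ek} with Selberg's weighted count of zeros in a rectangle, as used in~\cite{cs}. Our additions are the dimension-free inequalities for vector-valued Gibbs averages, their application to the drift, and the matching examples.

\section{Conclusion}
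For arbitrary data, the pre-conditioner of Laplace drifting plays the role of the dimension in drift--score alignment. A temperature jitter of relative width much larger than $1/\alpha$ yields relative alignment at an optimal rate, and a large ambient dimension is no substitute for it. Our results concern the row-normalized field at a given training step. They do not cover the additional column normalization used in~\cite{deng}, and they make no claim about convergence of training or sample quality.

\begin{thebibliography}{99}\small
\bibitem{deng} M.~Deng, H.~Li, T.~Li, Y.~Du, K.~He. Generative modeling via drifting. arXiv:2602.04770, 2026.
\bibitem{weber} R.~M.~Weber. The score-difference flow for implicit generative modeling. \emph{TMLR}, 2023.
\bibitem{lai} C.-H.~Lai, B.~Nguyen, N.~Murata, Y.~Takida, T.~Uesaka, Y.~Mitsufuji, S.~Ermon, M.~Tao. A unified view of score-based and drifting models. arXiv:2603.07514, 2026.
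\bibitem{franz} L.~T.~Franz, S.~Hoffmann, T.~Weiland, B.~Sch\"olkopf, G.~Martius. Drifting fields are not conservative. arXiv:2604.06333, 2026.
\bibitem{cheng} Y.~Cheng. Mean shift, mode seeking, and clustering. \emph{IEEE TPAMI} 17, 1995.
\bibitem{lee} H.~G.~Lee, H.~Chun. Identifiability and stability of generative drifting in the companion-elliptic kernel family. arXiv:2604.24196, 2026.
\bibitem{bala} K.~Balasubramanian. Finite-particle convergence rates for conservative and non-conservative drifting models. arXiv:2605.22795, 2026.
\bibitem{coifman} R.~Coifman, Y.~Shkolnisky, F.~Sigworth, A.~Singer. Graph Laplacian tomography from unknown random projections. \emph{IEEE Trans.\ Image Process.} 17, 2008.
\bibitem{gg} S.~Ghirlanda, F.~Guerra. General properties of overlap probability distributions in disordered spin systems. \emph{J.\ Phys.\ A} 31, 1998.
\bibitem{rosenbloom} P.~C.~Rosenbloom. Probability and entire functions. In \emph{Studies in Mathematical Analysis and Related Topics}, Stanford, 1962.
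\bibitem{hayman} W.~K.~Hayman. The local growth of power series: a survey of the Wiman--Valiron method. \emph{Canad.\ Math.\ Bull.} 17, 1974.
\bibitem{mf} A.~J.~Macintyre, W.~H.~J.~Fuchs. Inequalities for the logarithmic derivatives of a polynomial. \emph{J.\ London Math.\ Soc.} 15, 1940.
\bibitem{loomis} L.~H.~Loomis. A note on the Hilbert transform. \emph{Bull.\ AMS} 52, 1946.
\bibitem{ek} A.~Edelman, E.~Kostlan. How many zeros of a random polynomial are real? \emph{Bull.\ AMS} 32, 1995.
\bibitem{cs} J.~B.~Conrey, K.~Soundararajan. Real zeros of quadratic Dirichlet $L$-functions. \emph{Invent.\ Math.} 150, 2002.
\bibitem{ball} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, Cambridge, 1997.
\end{thebibliography}

\appendix

\section{Proofs of the Identities and the Mean-Square Bound}

\subsection{Setup: Gibbs Families}
A \emph{Gibbs family} consists of a probability measure $\varrho$, a measurable energy $H\ge0$, and a measurable observable $\f$ with values in the unit ball of $\R^n$. The functions
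\[
Z(z)=\int e^{-zH}\dd\varrho,\qquad\F(z)=\int\f e^{-zH}\dd\varrho
\]
are holomorphic for $\re z>0$, and $\|\F(z)\|\le Z(\re z)$. For real $\beta>0$, let $\langle\cdot\rangle_\beta$ be the average under $e^{-\beta H}\varrho/Z(\beta)$. Put $h=\langle H\rangle_\beta$, $v=\langle(H-h)^2\rangle_\beta$ and $\m=\langle\f\rangle_\beta=\F/Z$. With primes denoting derivatives in $\beta$, differentiation under the integral and Cauchy--Schwarz give
\begin{equation}\label{eq:gibbs}
(\log Z)'=-h,\qquad h'=-v,\qquad\m'=-\langle(H-h)\f\rangle_\beta,\qquad\|\m'\|^2\le v.
\end{equation}
For the family $(\mu,r,\uu)$ we add a subscript $\mu$. Then
\[
h_\mu=\tau\alpha_\mu,\qquad\m_\mu=\tau\s_\mu,\qquad\m_\mu'=-\bdelta_\mu.
\]
We write $\bar h=\tau\bar\alpha$, which is non-increasing in $\beta$.

\subsection{Auxiliary Tools and the Main Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:id}]
The two identities follow from~\eqref{eq:gibbs} and $\partial_\beta=-\tau^2\partial_\tau$. Also
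\[
\int_0^\infty\|\bdelta_\mu\|^2\dd\beta\le\int_0^\infty v_\mu\dd\beta=h_\mu(0+)-h_\mu(\infty).
\]
Here $h_\mu(0+)=\int r\dd\mu$, and $h_\mu\ge\dist(\x,\supp\mu)$ for all $\beta$. This gives both inequalities.

For the last claim, put $M(\rho)=\mu\{r\le\rho\}$. Integration by parts gives
\[
Z_\mu=\int_0^\infty e^{-s}M(\tau s)\dd s,\qquad
\alpha_\mu Z_\mu=\int_0^\infty(s-1)e^{-s}M(\tau s)\dd s.
\]
Since $M(\rho)/\rho^d$ is bounded, dominated convergence yields $\alpha_\mu\to\Gamma(d+2)/\Gamma(d+1)-1=d$.
\end{proof}

\begin{lemma}[Pre-Conditioner Gap]\label{lem:gap}
We have $\ell'=h_q-h_p$. For every bounded Lipschitz $\varphi:\R\to\R$ and $0<\beta_1\le\beta_2$,
\[
\int_{\beta_1}^{\beta_2}(\varphi\circ\ell)'\,\ell'\dd\beta\le4\|\varphi\|_\infty\,\bar h(\beta_1).
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:gibbs}, $\ell'=h_q-h_p$ and $\ell''=v_p-v_q$. Hence $|\ell'|\le2\bar h$ and $|\ell''|\le-2\bar h'$. After integration by parts, the integral is at most
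\[
\|\varphi\|_\infty\Big(2\bar h(\beta_1)+2\bar h(\beta_2)+2\big(\bar h(\beta_1)-\bar h(\beta_2)\big)\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ms}]
By~\eqref{eq:err}, \eqref{eq:gibbs} and $\|\tau\bar\s\|\le1$, we have $\|\Err\|^2\le3(\ell'^2+v_p+v_q)$. Next, $\int_I(v_p+v_q)\le2\bar h(b)$. Apply Lemma~\ref{lem:gap} with $\varphi$ the projection onto $[-\Lambda,\Lambda]$. Since $(\varphi\circ\ell)'=\ell'\mathbf 1\{|\ell|\le\Lambda\}$ almost everywhere,
\[
\int_I\ell'^2\,\mathbf 1\{|\ell|\le\Lambda\}\dd\beta\le4\Lambda\bar h(b).
\]
Therefore $\E_\tau[\|\Err\|^2\mathbf 1\{|\ell|\le\Lambda\}]\le6(1+2\Lambda)\bar h(b)/(wb)$. Divide by $\bar h(b)^2$ and use $b\bar h(b)=\bar\alpha_0$.
\end{proof}

\section{Proof of Relative Alignment}

\subsection{Proof Roadmap}
A holomorphic function of moderate growth can have a large logarithmic derivative only on a small set (Step~1). A Gaussian projection transfers this fact to vector-valued functions with no dependence on dimension (Step~2). For a Gibbs average, growth on a disc is controlled by the drop in mean energy across that disc, and these drops add up to a bounded total (Step~3). We then write $\tau\Delta\s/2$ and $\tanh(\ell/2)$ as Gibbs averages (Step~4).

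\subsection{Auxiliary Tools and the Main Proof}

\paragraph{Step 1: A Scalar Estimate.}
The following lemma is of classical type~\cite{mf,loomis}. We include a proof.

\begin{lemma}\label{lem:scalar}
Let $g$ be holomorphic near the closed unit disc and real on $[-1,1]$, with $g(0)=1$. Put $T=\frac1{2\pi}\int_0^{2\pi}\log^+|g(e^{i\theta})|\dd\theta$. Then for every $\lambda>0$,
\[
\Leb\{s\in[-\tfrac14,\tfrac14]:|g'(s)|>\lambda|g(s)|\}\le19\,T/\lambda.
\]
\end{lemma}
\begin{proof}
First let $W(z)=\sum_{j=1}^n(z-\zeta_j)^{-1}$, with all $\zeta_j$ in the closed lower half-plane. On the upper half-plane $\re(iW)\ge0$. So the rational function $\Phi=iW/(iW+\lambda)$ satisfies $|\Phi|\le1$ and $\re\Phi\ge0$ on the closed upper half-plane, and $\re\Phi\ge\frac12$ wherever $|W|\ge\lambda$. At infinity, $\Phi=in/(\lambda z)+\mathcal O(z^{-2})$. Cauchy's theorem on large half-discs gives $\int_\R\re\Phi=\pi n/\lambda$. Hence
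\begin{equation}\label{eq:loomis}
\Leb\{s\in\R:|W(s)|\ge\lambda\}\le2\pi n/\lambda.
\end{equation}

Now let $z_j$ be the zeros of $g$ in the open unit disc. Jensen's formula gives
\[
\sum_j\log\frac1{|z_j|}\le T,\qquad
\frac1{2\pi}\int_0^{2\pi}\big|\log|g(e^{i\theta})|\big|\dd\theta\le2T.
\]
The differentiated Poisson--Jensen formula reads
\[
\frac{g'(z)}{g(z)}=\frac1{2\pi}\int_0^{2\pi}\frac{2e^{i\theta}\log|g(e^{i\theta})|}{(e^{i\theta}-z)^2}\dd\theta
+\sum_j\frac{1-|z_j|^2}{(z-z_j)(1-\bar z_jz)}.
\]
Let $|z|\le\frac14$. The first term has modulus at most $\frac{64}9T$. A zero with $|z_j|>\frac12$ contributes at most $\frac{32}3\log(1/|z_j|)$. A zero with $|z_j|\le\frac12$ contributes $(z-z_j)^{-1}$ plus $\bar z_j/(1-\bar z_jz)$, and the latter has modulus at most $\frac47\le\log(1/|z_j|)$. There are $n\le T/\log2$ zeros of this second kind.

For each of these $n$ zeros, let $\zeta_j$ be whichever of $z_j,\bar z_j$ lies in the closed lower half-plane. For real $s$, this choice does not change $\re(s-z_j)^{-1}$. Since $g'/g$ is real, we get $|g'/g|\le|W|+18T$ almost everywhere on $[-\frac14,\frac14]$. If $\lambda\ge36T$, then~\eqref{eq:loomis} bounds the measure by $4\pi n/\lambda\le19T/\lambda$. Otherwise the whole interval has length $\frac12<18T/\lambda$.
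\end{proof}

\paragraph{Step 2: Removing the Dimension.}

\begin{lemma}\label{lem:vector}
Let $\G$ be $\mathbb C^n$-valued, holomorphic near $\{|z|\le R\}$, and real on $[-R,R]$. Suppose that $\G(0)\ne\mathbf 0$ and $\|\G\|\le e^M\|\G(0)\|$ on the disc. Then for every $\lambda>0$,
\[
\Leb\{s\in[-\tfrac R4,\tfrac R4]:\|\G'(s)\|>\lambda\|\G(s)\|\}\le38(M+2)/\lambda.
\]
\end{lemma}
\begin{proof}
By scaling, assume $R=1$ and $\|\G(0)\|=1$. Let $\bxi\sim\mathcal N(\mathbf 0,\mathbf I_n)$ and $g=\bxi^\top\G/\bxi^\top\G(0)$. On the unit circle, Jensen's inequality gives
\[
\E\log^+|\bxi^\top\G|\le\tfrac12\log(1+e^{2M})\le M+1.
\]
Also $\E\log^+(1/|\bxi^\top\G(0)|)\le\sqrt{2/\pi}<1$. So the quantity $T$ of Lemma~\ref{lem:scalar} satisfies $\E T\le M+2$.

Suppose that $\|\G'(s)\|>\lambda\|\G(s)\|$ at a real point $s$. The centered Gaussian variables $\bxi^\top(\G'(s)\pm\lambda\G(s))$ then have positive covariance. Their product is therefore positive with probability at least $\frac12$, and on that event $|g'(s)|>\lambda|g(s)|$. By Fubini's theorem and Lemma~\ref{lem:scalar}, the measure of such $s$ is at most $2\cdot19\,\E T/\lambda$.
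\end{proof}

\paragraph{Step 3: Gibbs Averages Rarely Change Quickly.}

\begin{proposition}\label{prop:key}
For every Gibbs family, every $A>0$ and all $t,\eps\in(0,1]$,
\[
\mathbb P_\tau\Big(\beta h\ge A\ \text{ and }\ \|\m'\|>t\,h\,(\|\m\|+\eps)\Big)
\le\frac{3700}t\sqrt{\frac{\log(e/\eps)}{wA}}.
\]
\end{proposition}
\begin{proof}
Put $L=\log(e/\eps)\ge1$ and $h_k=2^kA/(2b)$. Since $\beta\le2b$ on $I$, the set $\{\beta\in I:\beta h\ge A\}$ is covered by
\begin{equation}\label{eq:levels}
J_k=\{\beta\in I:h_k\le h(\beta)<2h_k\},\qquad k\ge0.
\end{equation}
These sets are intervals because $h$ is monotone. Fix $k$ and set $R=R_k=\sqrt{Lwb/h_k}$. Call $\beta\in J_k$ \emph{bad} if $\|\m'\|>th(\|\m\|+\eps)$.

\emph{(i) A grid.}
Cover $J_k$ by the cells $[c-R/4,c+R/4]$ with $c\in\frac R2\mathbb Z$. Call $c$ \emph{interior} if $[c-R,c+R]\subset J_k$. Points of $J_k$ that lie in no interior cell are within $5R/4$ of an endpoint of $J_k$, so they have measure at most $5R/2$. There are at most $2wb/R$ interior centers. For these, put $\Omega_c=h(c-R)-h(c+R)$. Almost every point lies in at most four of the intervals $[c-R,c+R]$, so $\sum_c\Omega_c\le4h_k$.

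\emph{(ii) One cell.}
Append a constant coordinate by setting $\tilde\f=(\f,\eps)$ and $\tilde\m=(\m,\eps)$. For an interior center $c$, define
\[
\G(z)=\big\langle\tilde\f\,e^{-z(H-h(c))}\big\rangle_c,\qquad
g(z)=\big\langle e^{-z(H-h(c))}\big\rangle_c.
\]
Both are holomorphic near $\{|z|\le R\}$, because $c-R\ge b>0$. For real $s$ with $|s|\le R$,
\[
\tilde\m(c+s)=\frac{\G(s)}{g(s)},\qquad
\Big|\frac{g'(s)}{g(s)}\Big|=|h(c)-h(c+s)|\le\Omega_c.
\]
Since $g(0)=1$, we have $\|\G(z)\|\le\sqrt2\,g(\re z)\le\sqrt2\,e^{R\Omega_c}$ on the disc. Also $\|\G(0)\|\ge\eps$. Thus Lemma~\ref{lem:vector} applies with $M=R\Omega_c+L$.

At a bad point $c+s$ we have $\|\tilde\m'\|>th_k\|\tilde\m\|$, and hence $\|\G'(s)\|>(th_k-\Omega_c)\|\G(s)\|$. If $\Omega_c\le th_k/2$, the lemma bounds the measure of bad points in the cell by
\[
\frac{76\,(R\Omega_c+3L)}{t\,h_k}.
\]
If $\Omega_c>th_k/2$, this quantity exceeds the length of the cell, so the bound still holds.

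\emph{(iii) Summation.}
The bad points of $J_k$ have measure at most
\[
\frac{5R}2+\frac{76}{th_k}\Big(4Rh_k+\frac{6Lwb}R\Big)
=\frac{5R}2+\frac{760R}t\le\frac{763R_k}t.
\]
Finally, $\sum_{k\ge0}R_k=(2+2\sqrt2)\,wb\sqrt{L/(wA)}$ and $763(2+2\sqrt2)<3700$. Divide by $\Leb(I)=wb$.
\end{proof}

\paragraph{Step 4: From Gibbs Averages to the Drift.}

\begin{proof}[Proof of Theorem~\ref{thm:rel}]
We work on the set $\{\bar\alpha\ge A\}$ and discard three events. Since $\log(4e/\eps)\le3\log(e/\eps)$, each will have probability at most a universal multiple of $t^{-1}\sqrt{\log(e/\eps)/(wA)}$.

\emph{(i) The residual gap.}
Take $\varrho=p\otimes q$, $H=r_1+r_2$ and $\f=(\uu_1-\uu_2)/2$. The Gibbs measure is the product of the two local laws. Hence $h=2\bar h$, $\m=\tau\Delta\s/2$ and $\m'=-(\bdelta_p-\bdelta_q)/2$. Discard the event of Proposition~\ref{prop:key} with parameters $(2A,t/2,\eps/4)$ in place of $(A,t,\eps)$. Outside it, the first inequality in~\eqref{eq:parts} holds.

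\emph{(ii) The pre-conditioner gap when $|\ell|\le1$.}
Under $\varrho$, draw a fair sign $\f\in\{\pm1\}$, and then draw $\y$ from $p$ if $\f=1$ and from $q$ otherwise. Take $H=r$. The Gibbs average of $\f$ is $m=\tanh(\ell/2)$, and
\[
h=\frac{1+m}2h_p+\frac{1-m}2h_q,\qquad m'=\frac{1-m^2}2\,\ell'.
\]
When $|\ell|\le1$ we have $|m|\le|\ell|/2\le\frac12$. So $\frac12\bar h\le h\le\frac32\bar h$ and $|\ell'|\le\frac83|m'|$. Discard the event of Proposition~\ref{prop:key} with parameters $(A/2,t/2,\eps/4)$. Outside it,
\[
|\ell'|\le\frac83\cdot\frac t2\cdot\frac{3\bar h}2\Big(\frac{|\ell|}2+\frac\eps4\Big)
=t\bar h\Big(|\ell|+\frac\eps2\Big).
\]

\emph{(iii) The pre-conditioner gap when $|\ell|>1$.}
Form the intervals~\eqref{eq:levels} with $\bar h$ in place of $h$. On the closure of each, apply Lemma~\ref{lem:gap} with $\varphi=\arctan$. This gives
\[
\E_\tau\Big[\frac{\ell'^2}{\bar h^2(1+\ell^2)}\mathbf 1\{\bar\alpha\ge A\}\Big]
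\le\frac1{wb}\sum_{k\ge0}\frac{4\pi}{h_k}=\frac{16\pi}{wA}.
\]
Discard the event $\{\bar\alpha\ge A,\ |\ell|>1,\ |\ell'|>t\bar h|\ell|\}$. On it the integrand exceeds $t^2/2$, so its probability $P$ is at most $32\pi/(t^2wA)$. Since $P\le1$, we get $P\le\sqrt P\le11/(t\sqrt{wA})$.

Because $|\ell'|=\tau|\alpha_p-\alpha_q|$, parts (ii) and (iii) give the second inequality in~\eqref{eq:parts}. Substituting~\eqref{eq:parts} into~\eqref{eq:err} and using $\|\tau\bar\s\|\le1$ gives~\eqref{eq:rel}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cos}]
Put $t=(C/\eta)\sqrt{\log(e/\eps)/(wA)}$ and $\vartheta=t(2+|\ell|\|\bar\s\|/\|\Delta\s\|)$. The claim is that $1-\cos\angle\le2\vartheta^2$. This is trivial if $\vartheta\ge1$, and in particular if $t>1$. Otherwise, outside $\mathcal B$, inequality~\eqref{eq:rel} puts a positive multiple of $\Delta$ within distance $\vartheta\|\Delta\s\|$ of $\Delta\s$. The angle is then acute and has sine at most $\vartheta$, so $1-\cos\angle\le\vartheta^2$. The one-sample statement follows by the reflection described after~\eqref{eq:err}.
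\end{proof}

\section{Proof of the Sharp Bound on the Score-Orthogonal Residual}

\subsection{Proof Roadmap}
Consider any Gibbs family with $\F\not\equiv\mathbf 0$. Then $\m$ has finitely many zeros in $I$, each of finite order. Away from them, let $\hat\m=\m/\|\m\|$. Put $\bar v=\E^{\sin}v$ and $\bar L=\E^{\sin}\log(\sqrt2/\|\m\|)\in(0,\infty)$. We prove that
\begin{equation}\label{eq:turn}
\E^{\sin}\|\hat\m'\|\le\sqrt{2\bar L\bar v+a^2\bar L^2}.
\end{equation}
The left side counts the real zeros of a random projection of $\F$ (Step~1). We bound the logarithmic size of that projection (Step~2) and convert size into a zero count by Green's identity (Step~3).

\subsection{Auxiliary Tools and the Main Proof}
Let $\bxi\sim\mathcal N(\mathbf 0,\mathbf I_n)$ and $\chi(\beta)=\sin(a(\beta-b))$ on $I$. Almost surely $\bxi^\top\F\not\equiv0$.

\paragraph{Step 1: Turning Counts Zeros.}
The Crofton formula~\cite{ek} states that, for a $C^1$ curve $\bm\gamma$ on the unit sphere, the expected density of zeros of $\bxi^\top\bm\gamma$ is $\|\bm\gamma'\|/\pi$. Applied to $\hat\m$ between the zeros of $\m$, it gives
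\begin{equation}\label{eq:crofton}
\E\sum_{\beta\in I:\ \bxi^\top\F(\beta)=0}\chi(\beta)\ \ge\ \frac1\pi\int_I\chi\,\|\hat\m'\|\dd\beta.
\end{equation}

\paragraph{Step 2: The Size of a Projection.}
Let $c_0=\E\log|\xi|$ for a standard normal $\xi$. Given a nonzero $\mathbf v\in\mathbb C^n$, multiply it by a phase so that its real and imaginary parts are orthogonal, with norms $\lambda_1\ge\lambda_2$. In polar coordinates $(\rho,\theta)$ for a planar standard Gaussian, $|\bxi^\top\mathbf v|$ has the law of
\[
\rho\,|\lambda_1\cos\theta+i\lambda_2\sin\theta|
=\frac\rho2\,\big|(\lambda_1+\lambda_2)+(\lambda_1-\lambda_2)e^{-2i\theta}\big|.
\]
Averaging the logarithm over $\theta$, and comparing with the case $(\lambda_1,\lambda_2)=(1,0)$, gives
\[
\E\log|\bxi^\top\mathbf v|=c_0+\log(\lambda_1+\lambda_2)\le c_0+\log(\sqrt2\|\mathbf v\|).
\]
For real $\mathbf v$ the value is $c_0+\log\|\mathbf v\|$. Define
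\[
U(z)=\log|\bxi^\top\F(z)|-\log Z(\re z)-c_0-\log\sqrt2.
\]
Then $\E U\le0$ on the right half-plane, and $\E U=-\log(\sqrt2/\|\m\|)$ on the real axis. Moreover, $\E|U|$ is bounded locally by a constant plus $|\log\|\F\||$. It is therefore integrable on compact segments, which justifies the use of Fubini's theorem below.

\paragraph{Step 3: Green's Identity.}
Fix $Y>0$ and let $Q=I\times[-Y,Y]$. Define
\[
\phi(\beta+iy)=\chi(\beta)\sinh\big(a(Y-|y|)\big)\ \text{ on }Q,\qquad\phi=0\ \text{ elsewhere}.
\]
This function is nonnegative and Lipschitz, and it is harmonic away from $\partial Q\cup I$. Its distributional Laplacian is the measure
\[
\nabla^2\phi=\nu-2a\cosh(aY)\,\chi(\beta)\dd\beta\big|_I,
\]
where $\nu\ge0$ is carried by $\partial Q$ and has as density the inward normal derivative of $\phi$. By~\eqref{eq:gibbs}, $\nabla^2U$ consists of a mass $2\pi$ at each zero $z_j$ of $\bxi^\top\F$, minus $v(\re z)$ times area measure. Green's identity $\int\phi\,\nabla^2U=\int U\,\nabla^2\phi$ becomes
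\[
2\pi\sum_j\phi(z_j)-\frac{2(\cosh aY-1)}a\int_I\chi v\dd\beta
=\int U\dd\nu-2a\cosh(aY)\int_I\chi U\dd\beta.
\]
To justify it, write $U$ near $Q$ as a smooth function plus finitely many terms $\log|z-z_j|$. The identity $\int\log|z-\zeta|\,\nabla^2\phi(\mathrm dz)=2\pi\phi(\zeta)$ holds for almost every $\zeta$, and hence for every $\zeta$, since both sides are continuous.

Now drop the non-real zeros, take expectations, and use~\eqref{eq:crofton} and Step~2. After division by $2\int_I\chi$, we obtain
\[
\sinh(aY)\,\E^{\sin}\|\hat\m'\|\le P_1\cosh(aY)-P_2,
\qquad P_1=a\bar L+\frac{\bar v}a,\quad P_2=\frac{\bar v}a.
\]
Choose $\cosh(aY)=P_1/P_2$, or let $Y\to\infty$ if $P_2=0$. The bound becomes $\sqrt{P_1^2-P_2^2}$, which is~\eqref{eq:turn}.

\begin{proof}[Proof of Theorem~\ref{thm:perp}]
The vector $\|\m\|\,\hat\m'$ is the component of $\m'$ orthogonal to $\m$. For the family $(\mu,r,\uu)$, this gives $\|\hat\m'\|=\|\bdelta_\perp\|/\|\tau\s_\mu\|$. So~\eqref{eq:turn} is~\eqref{eq:perp}. Next, $\bar v\le\frac a2\int_Iv\le\frac a2h_\mu(b)$ and $a\bar L/h_\mu(b)=\kappa$, which gives the second bound. For two distributions, apply~\eqref{eq:turn} to the product family from part (i) of the proof of Theorem~\ref{thm:rel}.
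\end{proof}

\section{Proofs for the Exact Examples}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Setup.}
Let $N>1$, $\omega>0$ and $c<b$, and give the radius $r$ the measure $r^{N-1}e^{cr}\dd r$. Its local law is the Gamma law with shape $N$ and rate $\lambda=\beta-c$. Hence
\[
h=\frac N\lambda,\qquad v=\frac N{\lambda^2},\qquad
\langle r^{i\omega}\rangle_\beta=\gamma\lambda^{-i\omega},\quad\text{where }\gamma=\frac{\Gamma(N+i\omega)}{\Gamma(N)}.
\]
The product formula for $\Gamma$ gives
\begin{equation}\label{eq:gamma}
|\gamma|^{-2}=\prod_{k\ge0}\Big(1+\frac{\omega^2}{(N+k)^2}\Big)\le\exp\frac{\omega^2}{N-1}.
\end{equation}
The radial measure is infinite, so we restrict it to $r\le r_*$ and normalize. As $r_*\to\infty$, the functions $h,v,\m,\m'$ converge uniformly on $I$. Strict inequalities thus persist at each temperature, and strict lower bounds on their probabilities persist by Fatou's lemma. It is therefore enough to compute with the untruncated measure.

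For (i) and (ii), take $c=(1-w)b$ and $N=2wA+1\le3wA$. On $I$ we then have $\lambda\in[wb,2wb]$ and $\beta h=N\beta/\lambda\in(A,3A]$. Both $p$ and $q$ have this radial law, so $\ell=0$ and $\bar h=h$. We take $q$ symmetric about the origin. Then $\tau\Delta\s=\m_p$ and $\Err=-\m_p'$.

\paragraph{(i) The Relative Bound.}
Let $L=\log(e/\eps)$, which exceeds $4$, and set $\omega^2=(N-1)\log(1/\eps)$. By~\eqref{eq:gamma}, $|\gamma|\ge\sqrt\eps$. The ratio $\vartheta=\omega/N$ satisfies
\[
\vartheta^2\ge\frac{2\log(1/\eps)}{9wA}\ge\frac L{9wA}\ge16\eps.
\]
Under $p$, let $y=\pm r$, where the sign has conditional mean $\cos(\omega\log r+\theta_0)$ given $r$. With $\theta=\theta_0+\arg\gamma-\omega\log\lambda$, we get
\[
m_p=|\gamma|\cos\theta,\qquad|m_p'|/h=\vartheta\,|\gamma|\,|\sin\theta|.
\]
So~\eqref{eq:rel} fails whenever $\vartheta|\sin\theta|>t(|\cos\theta|+\sqrt\eps)$. This holds if $|\cos\theta|\le\frac12\min\{1,\vartheta/t\}$, because the left side is then at least $\frac{\sqrt3}2\vartheta$ and the right side is at most $\frac34\vartheta$.

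For a uniformly random phase $\theta_0$ and any fixed $\beta$, this event has probability at least
\[
\frac1\pi\min\Big\{1,\frac\vartheta t\Big\}\ge\frac1{3\pi}\min\Big\{1,\frac1t\sqrt{\frac L{wA}}\Big\}.
\]
By Fubini's theorem, some fixed $\theta_0$ achieves at least this probability under $\mathbb P_\tau$. Since $3\pi<10$, part (i) follows.

\paragraph{(ii) The Mean-Square Bound.}
Let $p$ be carried by the spiral $\y=r^{1+i\omega}$, with $\omega^2=N-1$. Then $\m_p=\gamma\lambda^{-i\omega}$. Throughout $I$,
\[
\|\Err\|^2=\frac{|\gamma|^2\omega^2}{\lambda^2}\ge\frac{2wA}{e\,(2wb)^2}\ge\frac{\tau_0^2\bar\alpha_0}{6e\,w}.
\]
Since $6e<17$, part (ii) follows.

\paragraph{(iii) The Constant.}
Use the spiral with $c=0$ and $\omega=N^{3/4}$, and let $N\to\infty$ with the window fixed. The left side of~\eqref{eq:perp} equals $\omega\,\E^{\sin}\beta^{-1}\ge\omega/((1+w)b)$. By~\eqref{eq:gamma}, $\bar L\le(1+o(1))\,\omega^2/(2N)$. Hence $a^2\bar L^2=\mathcal O(N)=o(\omega^2)$. Also $\bar v\le N/b^2$. If the coefficient $2$ is replaced by $K>0$, the right side of~\eqref{eq:perp} is at most $(1+o(1))\sqrt{K/2}\;\omega/b$. The inequality then forces $K\ge2/(1+w)^2$. Letting $w\to0$ gives $K\ge2$. \qed

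\subsection{Proof of Theorem~\ref{thm:anti}}

\paragraph{Step 1: Construction.}
Let $\e$ be a unit vector, and let $\sigma$ be the uniform law on the unit sphere $S$ of $\e^\perp$. Choose $\eta_1,\eta_2>0$ with $\eta_1+\eta_2=D^{-2}$ and $\eta_2/\eta_1=\frac58e^{b/6}$. Let $p$ consist of $(1-D^{-2})\sigma$, an atom of mass $\eta_1$ at $\frac5{12}\e$, and an atom of mass $\eta_2$ at $-\frac34\e$. Let $q$ be the mirror image of $p$ in $\e^\perp$.

All samples have norm at most $1$, and norm exactly $1$ outside a set of mass $D^{-2}$. Atoms are orthogonal to $S$, so
\[
\E(\y^\top\y')^2\le\frac1{D-1}+\frac1{D^4}\le\frac2D,\qquad
\E(\y^\top\y')^4\le\frac3{D^2-1}+\frac1{D^4}\le\frac4{D^2}.
\]
This verifies~\eqref{eq:lai}.

\paragraph{Step 2: Opposite Directions.}
Let $\x\in S$. By symmetry, $Z_p=Z_q=:Z$ and $\alpha_p=\alpha_q$. The atoms lie at distances $\frac{13}{12}$ and $\frac54$ from $\x$. Put $k_1=\eta_1e^{-13\beta/12}$, $k_2=\eta_2e^{-5\beta/4}$ and $\theta=k_2/k_1$. The components of the fields in $\e^\perp$ cancel between $p$ and $q$, which leaves
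\[
\Delta=\frac{2k_1}Z\Big(\frac5{12}-\frac34\theta\Big)\e,\qquad
\tau\Delta\s=\frac{2k_1}Z\Big(\frac5{13}-\frac35\theta\Big)\e.
\]
Since $w\le\tau_0/2$, we have $0\le\beta-b\le\frac12$. So $\theta=\frac58e^{-(\beta-b)/6}$ lies in $[\frac{55}{96},\frac58]$. The first bracket is then at most $-\frac5{384}$, and the second is at least $\frac1{104}$. The cosine is therefore $-1$.

\paragraph{Step 3: Sizes.}
Assume $300b\le D\le e^{b/24}$. Then $b\ge24\log3$, so $D-1\ge216\beta$. On the unit sphere of $\R^n$, a cap $\{\x^\top\y\ge c\}$ has normalized measure at most $e^{-nc^2/2}$~\cite[Lemma~2.2]{ball}. On $S$, the condition $r<\frac43$ means $\x^\top\y>\frac19$. Hence
\[
\int e^{-\beta r}\dd\sigma\le e^{-4\beta/3}+e^{-(D-1)/162}\le2e^{-4\beta/3}\le2D^{-2}e^{-5\beta/4}\le\frac{26}5k_2.
\]
The last two steps use $D^2\le e^{\beta/12}$ and $\eta_2\ge\frac5{13}D^{-2}$. Thus $Z\le k_1+\frac{31}5k_2\le5k_1$. By Step~2, both $\|\Delta\|$ and $\|\tau\Delta\s\|$ are at least $\frac25\cdot\frac1{104}=\frac1{260}$. Finally, $\tau\bar\alpha=\langle r\rangle_p$ lies between $k_1/Z\ge\frac15$ and $2$. \qed

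\end{document}
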